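# Symmetry from Stability in Feature Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature attribution methods split a prediction among the input features, and they are usually justified by axioms. Taimeskhanov and Garreau showed that any complete, sensitive, linear method which is Lipschitz in the model resembles Gradient×Input on nearly linear models. We ask how much more these four hypotheses can force. In dimension $d$, the Lipschitz constant is at least $\sqrt{2\pi}-4/\sqrt d$. We prove that if it is at most $\sqrt{2\pi}+\varepsilon$, then the method obeys the symmetry axiom on every bounded model, up to an error $O((\varepsilon+d^{-1/2})^{1/6})$. On models with boundedly many features, it is equally close to Baseline Shapley. We then construct methods whose error has exactly this order. Finally, we characterize the Shapley value without assuming symmetry: it is the unique most stable linear, efficient value with the null-player property.

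## 1 Introduction

The model being explained is rarely known exactly. It may be retrained, compressed, or replaced by a surrogate, and its explanations should survive such changes. Yet the classical justifications of Integrated Gradients [2] and SHAP [3] rest on other principles, notably symmetry: features that play the same role should receive the same score.

Taimeskhanov and Garreau [1] study a different set of hypotheses. They assume `Completeness`, `Sensitivity` and `Linearity`, omit symmetry, and require the attribution vector to be $L$-Lipschitz in the model, from the supremum norm to the Euclidean norm. Their Theorem 2.1 places any such method within $LdM/2$ of Gradient×Input, where $M$ bounds the Hessian of the model. This identifies the method only on nearly linear models.

We show that the conclusion becomes much stronger when $L$ is near its smallest possible value, and we determine by how much. Write $L\le\sqrt{2\pi}+\varepsilon$ and $\eta=\varepsilon+d^{-1/2}$. There are three **main contributions**:

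- We prove that symmetry holds up to $O(\eta^{1/6})$, and that the method is close to Baseline Shapley on models with few features. No smoothness is needed (Th. 3.2).
- We construct methods attaining the order $\eta^{1/6}$, jointly in $\varepsilon$ and $d$ (Th. 3.3).
- We replace Shapley's symmetry axiom by a single norm inequality (Cor. 4.2).

Proofs are given in Appendices A and B.

### 1.1 Related work

**Axiomatic characterizations.** Shapley [4] characterized his value by additivity, efficiency, the null-player property and symmetry. Characterizations of its baseline version also assume symmetry [5, 6]. Without it there are many solutions, including Weber's random-order values [7].

**Stability of attributions.** The closest quantitative result we know is due to Karakulev and Singh [8, Eq. (13)]. They show that the Shapley value is $\pi$-Lipschitz in the norms used here. Other Lipschitz estimates for it appear in [9, 10]. These works bound the constant of a given method, whereas we recover the method from its constant. Wang and Jia [11] single out the Banzhaf value by robustness, but they use another criterion and compare only semivalues, which are symmetric by definition. A closer analogue is the uniqueness of the Fourier projection among projections of minimal norm [12].

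**Tools.** We use the little Grothendieck theorem [13], Owen's formula [14], Koebe's distortion estimates [15] and the Berry–Esseen theorem [16]. Comparing absolute moments through characteristic functions follows Haagerup [17].

## 2 The axioms and their Lipschitz constant

### 2.1 Existing axioms

Let $d\ge2$, let $[d]=\{1,\dots,d\}$, and let $\mathcal B$ be the space of bounded functions $[0,1]^d\to\mathbb R$. The axioms constrain one explained point at a time. We therefore fix an input $x$ and a baseline $x'$, and assume $x_j\ne x'_j$ for all $j$. We write $\phi_j(f)$ for the score of feature $j$, and set $\xi_j(y)=\mathbf 1\{y_j=x_j\}$.

**Definition 2.1 (Admissible method [1]).** A linear map $\phi:\mathcal B\to\mathbb R^d$ is *admissible* if it satisfies:

- `Completeness`: $\sum_j\phi_j(f)=f(x)-f(x')$.
- `Sensitivity`: $\phi_j(f)=0$ whenever $f(y)$ does not depend on $y_j$.
- Lipschitz continuity: $L(\phi):=\sup_{\|f\|_\infty\le1}\|\phi(f)\|_2<\infty$.

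These are the hypotheses of [1, Th. 2.1].

**Definition 2.2 (Baseline Shapley [6]).** For $S\subseteq[d]$, let $x^S$ agree with $x$ on $S$ and with $x'$ elsewhere. Let the features join $S$ in uniformly random order. Then $\mathrm{Sh}_j(f)$ is the expected change of $f(x^S)$ when $j$ joins.

Under $\mathbb E_p$, let $B_1,\dots,B_d$ be independent Bernoulli$(p)$ variables. Put $S=\{j:B_j=1\}$ and $q=1-p$. Owen's formula [14] reads

$$\mathrm{Sh}_j(f)=\int_0^1\frac{\mathbb E_p[(B_j-p)f(x^S)]}{pq}\,dp. \tag{1}$$

**Definition 2.3 (Asymmetry).** Two features $i\ne j$ are *interchangeable* in $f$ if, for all values of the other coordinates, $f$ takes the same value at $(y_i,y_j)=(x_i,x'_j)$ and at $(y_i,y_j)=(x'_i,x_j)$. We define

$$\mathrm{Asym}(\phi)=\sup\big\{|\phi_i(f)-\phi_j(f)| : \|f\|_\infty\le1,\ i,j\text{ interchangeable in }f\big\}.$$

This covers the symmetry axiom of [2], in which $f$ is invariant under swapping $y_i$ and $y_j$, with $x_i=x_j$ and $x'_i=x'_j$.

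### 2.2 Locating the threshold

**Proposition 2.1 (Calibration).** *Every admissible method satisfies $L(\phi)\ge\sqrt{2\pi}-4/\sqrt d$. Moreover, $L(\mathrm{Sh})\le\sqrt{2\pi}$.*

This proposition only locates the threshold. Our subject is the structure of the methods that come close to it.

## 3 Stability forces symmetry

### 3.1 Warm-up: two features are not enough

Let $d=2$. Modify Definition 2.2 so that feature 1 joins last with probability $w$. The model $\xi_1\xi_2$ then receives $(w,1-w)$.

By convexity, the Lipschitz constant is attained by a model with values $\pm1$ at the four points $x^S$. Such models give the norms

$$0,\quad 2,\quad 2\sqrt{w^2+(1-w)^2},\quad 2\sqrt2\,w,\quad 2\sqrt2\,(1-w),\quad 2\sqrt2\,|2w-1|.$$

Thus $L=2$ for all $w\in[0.3,0.7]$. This is optimal, since the model $2\xi_1-1$ must receive $(2,0)$. Any rigidity must therefore come from high dimension.

It must also use the Euclidean norm chosen in [1]. If attributions are measured in the maximum norm, every fixed order has the optimal constant $2$, in every dimension.

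### 3.2 A functional-analytic view

The Riesz–Markov theorem used in [1] gives one signed measure per feature. We need a single reference measure for all features.

**Theorem 3.1 (Little Grothendieck theorem [13, §5]).** *For every bounded linear $\phi:\mathcal B\to\mathbb R^d$, there is a positive linear functional $\lambda$ on $\mathcal B$, with $\lambda(1)=1$, such that*

$$\forall f\in\mathcal B,\qquad \|\phi(f)\|_2\le\sqrt{\pi/2}\;L(\phi)\,\lambda(f^2)^{1/2}.$$

The cited statement concerns real spaces $C(\Omega)$ with $\Omega$ compact. It applies because $\mathcal B$ is such an algebra: take for $\Omega$ the Stone–Čech compactification of the cube with its discrete topology.

Each $\phi_j$ therefore has a square-integrable density $h_j$ with respect to $\lambda$. We use the number of features already switched from $x'$ to $x$ as a clock. Near the threshold, the axioms force every $h_j$ to be nearly the same function of $\xi_j$ and of this clock.

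### 3.3 General case: the sharp modulus

**Theorem 3.2 (Rigidity).** *There is a universal constant $C$ with the following property. Let $\varepsilon\in[0,1]$ and $\eta=\varepsilon+d^{-1/2}$, and let $\phi$ be admissible with $L(\phi)\le\sqrt{2\pi}+\varepsilon$. Then:*

*(i) $\mathrm{Asym}(\phi)\le C\eta^{1/6}$.*

*(ii) If $f\in\mathcal B$ depends on at most $k$ features, then for every $j$,*

$$|\phi_j(f)-\mathrm{Sh}_j(f)|\le Ck\,\eta^{1/6}\|f\|_\infty.$$

In other words, **a method with nearly optimal stability cannot favor any feature over another.** Part (i) holds for every pair of features and for models that use all $d$ of them.

To see that the exponent is correct, define

$$\Psi(f)=3\int_{1/3}^{2/3}\frac{\mathbb E_p[(B_1-p)(B_2-p)f(x^S)]}{(pq)^2}\,dp,\qquad \phi^\delta(f)=\mathrm{Sh}(f)+\delta\,\Psi(f)\,(e_1-e_2), \tag{2}$$

where $e_1,e_2$ are coordinate vectors. This method transfers part of the interaction between features 1 and 2 to feature 1.

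**Theorem 3.3 (Matching example).** *There is a universal $c_0>0$ such that, for all $d\ge4096$ and $\varepsilon\in[0,1]$, the method $\phi^\delta$ with $\delta=c_0\eta^{1/6}$ is admissible and satisfies*

$$L(\phi^\delta)\le\sqrt{2\pi}+\varepsilon,\qquad \phi^\delta(\xi_1\xi_2)=\left(\tfrac12+\delta,\ \tfrac12-\delta,\ 0,\dots,0\right).$$

Together, the two theorems give, in this range of parameters,

$$\sup\big\{\mathrm{Asym}(\phi):\phi\text{ admissible},\ L(\phi)\le\sqrt{2\pi}+\varepsilon\big\}=\Theta\big(\varepsilon^{1/6}+d^{-1/12}\big).$$

The same order holds in part (ii) for each fixed $k\ge2$. **In high dimension, a small bias $\delta$ costs order $\delta^6$ in the Lipschitz constant.**

The sixth power comes from a competition between two terms. In a unit direction $u$ with zero sum, the perturbation adds about $\delta^2\|u\|_3^2$. The Shapley value leaves a slack of order at least $\|u\|_3^3$. The difference is largest when $\|u\|_3$ has order $\delta^2$.

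Unlike part (i), part (ii) must depend on the number of features used.

**Proposition 3.1 (Some dependence on $k$ is necessary).** *Let $\varepsilon\in(0,1]$ and $d\ge k\ge41/\varepsilon^2$. There are an admissible $\phi$ with $L(\phi)\le\sqrt{2\pi}+\varepsilon$, and a $\{0,1\}$-valued model $f$ of $k$ features, such that $\phi_1(f)-\mathrm{Sh}_1(f)\ge1/2$.*

## 4 Applications

### 4.1 Atomic attributions and ReLU networks

The framework of [1] starts from a choice of attributions for indicators of hyperrectangles. Near the threshold, the axioms make this choice for every rectangle whose constraints all separate the input from the baseline.

**Corollary 4.1 (Atomic attributions).** *Let $\phi$ be as in Theorem 3.2 and let $\emptyset\ne A\subseteq[d]$. Let $R=\prod_jI_j$, where $x_j\in I_j$ and $x'_j\notin I_j$ for $j\in A$, and $I_j=[0,1]$ otherwise. Then*

$$\forall j\in A,\qquad \left|\phi_j(\mathbf 1_R)-\frac1{|A|}\right|\le C\eta^{1/6}.$$

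Theorem 3.2 also applies directly to ReLU networks. Take $x'=\mathbf 0$, $x=\mathbf 1$ and $f(y)=\max(0,y_1+y_2-1)$. The first two scores must be $\frac12+O(\eta^{1/6})$, and the method of Theorem 3.3 attains this error. Gradient×Input gives $(0,0)$ or $(1,1)$, wherever the gradient is evaluated.

### 4.2 Recovering the Shapley value

As in [4], consider an infinite universe of players. A *game* is a map $v:2^{\mathbb N}\to\mathbb R$ such that $v(S)=v(S\cap A)$ for some finite $A$ and all $S$. A *value* is a linear map $\varphi$ from games to $\mathbb R^{\mathbb N}$ that gives zero to null players and distributes the total $v(\mathbb N)-v(\emptyset)$. Call it *$L$-stable* if $\|\varphi(v)\|_2\le L\max_S|v(S)|$ for every game.

**Corollary 4.2 (Characterization without symmetry).** *For $L<\sqrt{2\pi}$, there is no $L$-stable value. For $L=\sqrt{2\pi}$, the Shapley value is the only one. For $L>\sqrt{2\pi}$, there are infinitely many.*

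## 5 Conclusion

We showed that the hypotheses of [1, Th. 2.1] imply approximate symmetry once the Lipschitz constant is nearly minimal. The error is $O((\varepsilon+d^{-1/2})^{1/6})$, and an explicit family of methods attains this order.

Two questions remain open. We have not determined the optimal dependence on $k$ in Theorem 3.2(ii). We also do not know whether the threshold or the rigidity survives without `Linearity`.

## A Auxiliary results

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide universal constants. A function is *$i$-free* if it does not depend on $y_i$. Two models that differ by an $i$-free function have the same score $\phi_i$.

### A.1 The clock

Let $\phi$ be admissible and let $K\ge\sqrt{\pi/2}\,L(\phi)$. Take $\lambda$ from Theorem 3.1. Write $\langle f,g\rangle=\lambda(fg)$, and let $\|\cdot\|_\lambda$ be the norm of the resulting Hilbert space. This space contains vectors $h_j$ such that

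$$\phi_j(f)=\langle h_j,f\rangle,\qquad\|h_j\|_\lambda\le K.$$

Put $s=\sum_i\xi_i$ and

$$z_i=\begin{cases}\sqrt{(d-s)/s}&\text{if }\xi_i=1,\\-\sqrt{s/(d-s)}&\text{if }\xi_i=0.\end{cases}\qquad\text{Then}\qquad\frac1d\sum_iz_i^2=\mathbf 1\{0<s<d\}. \tag{3}$$

Define $a_0=0$ and, for $0\le m<d$,

$$a_{m+1}-a_m=\frac1d\left(\sqrt{\frac{d-m-1}{m+1}}+\sqrt{\frac m{d-m}}\right)\in\left(0,\frac2{\sqrt d}\right].$$

The *clock* is the model $\alpha=a_s$. It is a discrete version of the classical arcsine transform $2\arcsin\sqrt{s/d}$. Its increments are chosen so that

$$\alpha-z_i/d\quad\text{is $i$-free for every }i. \tag{4}$$

Its final value is $T:=a_d=\frac2d\sum_{m=1}^d\sqrt{(d-m)/m}$. This is a right Riemann sum for $2\int_0^1\sqrt{(1-p)/p}\,dp=\pi$. The integrand is decreasing and at most $p^{-1/2}$, so

$$\pi-4/\sqrt d\le T\le\pi. \tag{5}$$

**Lemma A.1 (All features together).** *We have $K\ge T$. Moreover, for every $F\in\mathcal B$,*

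$$\Big|\frac1d\sum_i\phi_i(z_iF)-K\lambda(F)\Big|\le2\sqrt{2K(K-T)}\,\|F\|_\lambda.$$

*Proof.* By (4) and `Completeness`,

$$\frac1d\sum_i\langle h_i,z_i\rangle=\sum_i\phi_i(\alpha)=T.$$

Let $E=\{s=0\text{ or }s=d\}$. Cauchy–Schwarz and (3) give $T^2\le K^2(1-\lambda(\mathbf 1_E))$. Hence $K\ge T$ and $K^2\lambda(\mathbf 1_E)\le2K(K-T)$. Expanding the squares also gives

$$\frac1d\sum_i\|h_i-Kz_i\|_\lambda^2\le2K(K-T).$$

By (3), the difference in the statement equals

$$\frac1d\sum_i\langle h_i-Kz_i,\,z_iF\rangle-K\lambda(\mathbf 1_EF).$$

Apply Cauchy–Schwarz to both terms, using $\frac1d\sum_i\|z_iF\|_\lambda^2\le\|F\|_\lambda^2$. ∎

### A.2 A single feature

Lemma A.1 controls the features on average. The next lemma controls each one.

**Lemma A.2 (Each feature separately).** *Assume the hypotheses of Theorem 3.2, with $\eta\le1/64$. Take $K=\pi+\sqrt{\pi/2}\,\varepsilon$, $\tau=\eta^{1/3}$ and $b=1-\tau$. Define*

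$$g_j=bK\tan\Big(b\,\frac{T\xi_j-\alpha}2\Big),\qquad N_j=\big\{y:y_j\notin\{x_j,x'_j\}\big\}.$$

*Then, for every $j$, we have $\|h_j-g_j\|_\lambda\lesssim\eta^{1/6}$ and $\|\mathbf 1_{N_j}\|_\lambda\lesssim\eta^{1/6}$.*

*Proof.* Note that $\tau\le1/4$, $T\ge3$ and $K-T\le4\eta$. Fix any $\chi:[0,1]\to\{0,1\}$ with $\chi(x_j)=1$ and $\chi(x'_j)=0$. Set

$$\theta=\frac{T\chi(y_j)-\alpha}2\in\left[-\frac\pi2,\frac\pi2\right].$$

For $c\in[1/2,b]$, let $G_c=\tan(c\theta)$ and $W_c=1+G_c^2$. Then $G_c(x)=G_c(x')=0$.

**First step (The score of $G_c$).** Let $i\ne j$. As $y_i$ varies, $\theta$ takes two distinct values, at distance at most $d^{-1/2}$. Let $D_i$ be the difference quotient of $t\mapsto\tan(ct)$ between them. Both $D_i$ and $G_c-D_i\theta$ are $i$-free. By (4), so is $\theta+z_i/(2d)$. Therefore $\phi_i(G_c)=-\phi_i(z_iD_i)/(2d)$, and `Completeness` gives

$$\phi_j(G_c)=\frac1{2d}\sum_{i\ne j}\phi_i(z_iD_i). \tag{6}$$

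On $[-\pi/2,\pi/2]$ we have $\cos(ct)\ge\sin(\tau\pi/2)\ge\tau$. Thus $\log\sec^2(ct)$ is $(2/\tau)$-Lipschitz there. Since $d^{-1/2}/\tau\le\eta^{2/3}$, the mean value theorem gives

$$|D_i-cW_c|\lesssim\eta^{2/3}W_c.$$

By (3) and Cauchy–Schwarz, replacing each $D_i$ by $cW_c$ changes (6) by $O(\eta^{2/3}\|W_c\|_\lambda)$. Adding the missing term $i=j$ changes it by $O(d^{-1/2}\|W_c\|_\lambda)$, because $|z_j|\le\sqrt d$. Lemma A.1 now yields

$$\phi_j(G_c)=\frac{cK}2\big(1+\lambda(G_c^2)\big)+O\big(\sqrt\eta\,\|W_c\|_\lambda\big).$$

**Second step (Completing the square).** Insert this into the expansion of $\|h_j-cKG_c\|_\lambda^2$. The terms in $\lambda(G_c^2)$ cancel, leaving

$$\|h_j-cKG_c\|_\lambda^2\le K^2(1-c^2)+O\big(\tau^{3/2}\|W_c\|_\lambda\big). \tag{7}$$

**Third step (Bounding the fourth moment).** Apply (7) with $c=b$ and with $c=b':=1-2\tau$. Since $W_{b'}\le W_b$, the triangle inequality gives

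$$\|bG_b-b'G_{b'}\|_\lambda^2\lesssim\tau+\tau^{3/2}\|W_b\|_\lambda. \tag{8}$$

We have $\cos(b'\theta)\le\cos(b\theta)+\tau\pi/2\le3\cos(b\theta)$. By concavity, $\sin(\tau|\theta|)\ge\tau\sin|\theta|\ge\tau\sin^2(b\theta)$. Hence, pointwise,

$$|bG_b-b'G_{b'}|\ge b'\,\frac{\sin(\tau|\theta|)}{\cos(b\theta)\cos(b'\theta)}\ge\frac\tau6\,G_b^2.$$

Set $Z=\sqrt\tau\,\|W_b\|_\lambda$, which is finite. Since $W_b=1+G_b^2$, inequality (8) implies $Z^2\lesssim1+Z$. Thus $Z\lesssim1$, and (7) becomes

$$\|h_j-bKG_b\|_\lambda^2\lesssim\tau=\eta^{1/3}. \tag{9}$$

**Last step (Two choices of $\chi$).** With $\chi=\mathbf 1_{\{x_j\}}$, inequality (9) is the first claim. With $\chi=1-\mathbf 1_{\{x'_j\}}$, it gives a second approximation $\tilde g_j$ of $h_j$. Since $\tan'\ge1$, on $N_j$ we have $\tilde g_j-g_j\ge b^2KT/2\ge1$. Therefore $\|\mathbf 1_{N_j}\|_\lambda\le\|\tilde g_j-g_j\|_\lambda\lesssim\eta^{1/6}$. ∎

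### A.3 The slack of the Shapley value

**Lemma A.3 (Cubic slack).** *If $u\in\mathbb R^d$ satisfies $\sum_ju_j=0$ and $\|u\|_2=1$, then*

$$\int_0^1\frac{\mathbb E_p\big|\sum_ju_jB_j\big|}{pq}\,dp\le\sqrt{2\pi}-\frac{\|u\|_3^3}{16}.$$

We use two classical estimates [15, Ths. 2.6 and 2.7]. If $\Lambda$ is holomorphic and injective on the unit disk $\mathbb D$, with $\Lambda(0)=0$, then for $0<|\zeta|<1$,

$$|\Lambda(\zeta)|\le\frac{|\Lambda'(0)|\,|\zeta|}{(1-|\zeta|)^2},\qquad\left|\frac{\zeta\Lambda'(\zeta)}{\Lambda(\zeta)}\right|\ge\frac{1-|\zeta|}{1+|\zeta|}. \tag{10}$$

*Proof.* For $t>0$, put $\theta_j=tu_j$ and $Q(p)=\prod_j(1-p+pe^{\mathrm i\theta_j})$. Define

$$F(t)=\int_0^1\frac{1-\operatorname{Re}Q(p)}{pq}\,dp,\qquad F_0(t)=\int_0^1\frac{1-e^{-t^2pq/2}}{pq}\,dp.$$

We have $|y|=\frac2\pi\int_0^\infty(1-\cos ty)\,t^{-2}dt$. By Tonelli's theorem, the left side of the lemma is $\frac2\pi\int_0^\infty F(t)t^{-2}dt$. The same identity, for a centered Gaussian variable of variance $pq$, gives

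$$\frac2\pi\int_0^\infty F_0(t)\,\frac{dt}{t^2}=\sqrt{\frac2\pi}\int_0^1\frac{dp}{\sqrt{pq}}=\sqrt{2\pi}.$$

Let $m(t)=\sum_ju_j^2\,\mathbf 1\{t|u_j|\ge8\}$. We will prove

$$F_0(t)-F(t)\ge\max\{0,\ m(t)-40/t^2\}. \tag{11}$$

This suffices. Use the first bound for $t<8/\|u\|_3$ and the second for larger $t$. Since $|u_j|\le\|u\|_3$, the slack is at least

$$\frac2\pi\left(\frac18-\frac{40}{3\cdot8^3}\right)\|u\|_3^3=\frac{19}{96\pi}\|u\|_3^3\ge\frac{\|u\|_3^3}{16}.$$

Fix $t$ from now on.

**First step (The Gaussian integral).** For $0<p\le1/2$, set $r=t^2pq/2$ and $\gamma_0(r)=\log(q/p)$. Set $\gamma_0(r)=0$ for $r>t^2/8$. Since $d\gamma_0=-dp/(pq)$, integration by parts gives the first two identities below. The third follows from the definition.

$$F_0=2\int_0^\infty e^{-r}\gamma_0\,dr,\qquad\int_0^\infty\gamma_0\,dr=\frac{t^2}4,\qquad r\cosh^2\frac{\gamma_0}2=\max\Big\{\frac{t^2}8,\,r\Big\}. \tag{12}$$

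We also have

$$\gamma_0(r)\ge\log\frac{t^2}{2r}-\frac{16r}{t^2}\qquad(r>0). \tag{13}$$

For $r\le t^2/8$, this follows from $\gamma_0=-\log(pq)+2\log q$ and $\log q\ge-p/q\ge-4pq$. For larger $r$, the right side is negative.

**Second step (A conformal map).** Suppose first that $Q$ is not constant. Its zeros are $p_j=1/(1-e^{\mathrm i\theta_j})$, for the indices with $e^{\mathrm i\theta_j}\ne1$. They all lie on the line $\operatorname{Re}p=1/2$.

On the half-plane $\operatorname{Re}p<1/2$, the derivative of $-\log Q$ is $\sum_j(p_j-p)^{-1}$, which has positive real part. Integrating along segments shows that $-\log Q$ is injective there (the Noshiro–Warschawski criterion). The map $\zeta=p/(1-p)$ sends this half-plane onto $\mathbb D$. Hence

$$\Lambda(\zeta):=-\log Q(p)=\sum_j\big[\log(1+\zeta)-\log(1+e^{\mathrm i\theta_j}\zeta)\big]$$

is injective on $\mathbb D$, with $\Lambda(0)=0$.

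Let $[0,r_*)$ be the maximal interval of this form contained in the open set $\Lambda(\mathbb D)$. Put $\zeta(r)=\Lambda^{-1}(r)$, and let $p(r)$ be the corresponding point of the half-plane. By maximality, $|\zeta(r)|\to1$ as $r\uparrow r_*$. Define $\gamma(r)=-\log|\zeta(r)|$ on $(0,r_*)$, and $\gamma(r)=0$ for $r\ge r_*$. This function is continuous on $(0,\infty)$, with a logarithmic singularity at $0$.

**Third step (Two contour integrals).** We claim that

$$F=2\int_0^\infty e^{-r}\gamma\,dr,\qquad\int_0^\infty\gamma\,dr\le\frac{t^2}4. \tag{14}$$

Since $\sum_j\theta_j=0$, we have $Q(0)=Q(1)=1$ and $Q(1-\bar p)=\overline{Q(p)}$. Thus $(1-Q(p))/(p(1-p))$ is a polynomial, real on the line $\operatorname{Re}p=1/2$. Let $J$ be its primitive vanishing at $0$. Then $\operatorname{Re}J$ is constant on that line, and equals $\operatorname{Re}J(1/2)=F/2$.

The curve $p(r)$ is bounded, because $|Q(p(r))|=e^{-r}\le1$. Its limit points as $r\uparrow r_*$ therefore lie on the line. Using $dp/(p(1-p))=d\zeta/\zeta$ and integrating by parts, we get

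$$\operatorname{Re}J(p(r))=-(1-e^{-r})\gamma(r)+\int_0^re^{-\rho}\gamma(\rho)\,d\rho.$$

Letting $r\uparrow r_*$ proves the first part of (14).

For the second part, consider

$$I(\zeta)=\int_0^\zeta\frac{\Lambda(w)}w\,dw=\sum_j\sum_{n\ge1}\frac{(-1)^n}{n^2}(e^{\mathrm in\theta_j}-1)\zeta^n,$$

which is continuous on the closed disk. The series $\sum_{n\ge1}(-1)^nn^{-2}\cos(n\omega)$ equals $\omega^2/4-\pi^2/12$ for $|\omega|\le\pi$. By periodicity, it is at most this expression for all real $\omega$. For $|\omega|\le\pi$, it follows that

$$\operatorname{Re}I(e^{\mathrm i\omega})\le\frac14\sum_j\big[(\omega+\theta_j)^2-\omega^2\big]=\frac{t^2}4.$$

The maximum principle gives

$$-r\gamma(r)+\int_0^r\gamma(\rho)\,d\rho=\operatorname{Re}I(\zeta(r))\le\frac{t^2}4.$$

It remains to see that $r\gamma(r)\to0$ as $r\uparrow r_*$. This is clear if $r_*<\infty$. Otherwise, $|Q(p(r))|=e^{-r}$ forces $p(r)$ to approach the zeros of $Q$ exponentially fast. The function $\log(|1-p|/|p|)$ is smooth near these zeros and vanishes at them, so $\gamma$ decays exponentially. This proves (14).

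**Fourth step (Distortion).** The first estimate in (10) gives $2\cosh\gamma-2\le|\Lambda'(0)|/r$. The second gives $|\gamma'(r)|\le r^{-1}\coth(\gamma/2)$ on $(0,r_*)$. Consequently, on all of $(0,\infty)$,

$$\gamma(r)\le\log\Big(2+\frac{|\Lambda'(0)|}r\Big),\qquad\text{and}\qquad r\cosh^2\frac{\gamma(r)}2\ \text{ is nondecreasing}. \tag{15}$$

If $Q$ is constant, then $F=0$, and (14) and (15) hold with $\gamma\equiv0$ and $\Lambda\equiv0$. The last step covers both cases.

**Last step (Comparison).** Let $r_0=\inf\{r>0:r\cosh^2(\gamma(r)/2)\ge t^2/8\}$. By (12) and (15), we have $\gamma\le\gamma_0$ on $(0,r_0)$ and $\gamma\ge\gamma_0$ on $(r_0,\infty)$. Hence

$$F-F_0=2\int_0^\infty e^{-r}(\gamma-\gamma_0)\,dr\le2e^{-r_0}\int_0^\infty(\gamma-\gamma_0)\,dr\le0.$$

Next, $\Lambda'(0)=\sum_j(1+\mathrm i\theta_j-e^{\mathrm i\theta_j})$. Each term has modulus at most $\theta_j^2/2$. When $|\theta_j|\ge8$, its modulus is at most $2|\theta_j|\le\theta_j^2/4$. Thus $2|\Lambda'(0)|/t^2\le1-m(t)/2$. By (13) and (15),

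$$\gamma-\gamma_0\le\log\Big(1-\frac{m(t)}2+\frac{4r}{t^2}\Big)+\frac{16r}{t^2}\le-\frac{m(t)}2+\frac{20r}{t^2}.$$

Integrating against $2e^{-r}$ completes the proof of (11). ∎

## B Proofs of main results

### B.1 Proof of Proposition 2.1

Lemma A.1 and (5) give $\sqrt{\pi/2}\,L(\phi)\ge\pi-4/\sqrt d$, which implies the lower bound.

For the upper bound, let $\mathcal U$ be the set of unit vectors with zero sum. Decompose $\phi(f)$ along $(1,\dots,1)$ and its orthogonal complement. For every admissible $\phi$, `Completeness` gives

$$L(\phi)^2\le\frac4d+\Big(\sup_{u\in\mathcal U,\ \|f\|_\infty\le1}u^\top\phi(f)\Big)^2. \tag{16}$$

By (1) and Lemma A.3, $L(\mathrm{Sh})^2\le4/d+2\pi$. Adding unused features does not change the Shapley values of the others. We may therefore let $d\to\infty$ in this bound. ∎

### B.2 Proof of Theorem 3.2

Assume $\|f\|_\infty\le1$. Since $|\phi_j(f)|\le4$ and $|\mathrm{Sh}_j(f)|\le2$, we may also assume $\eta\le1/64$. We use the notation of Lemma A.2.

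For $A\subseteq[d]$, define $f^A(y)$ by replacing $y_j$ with $x'_j$ whenever $j\in A$ and $y_j\ne x_j$, and then evaluating $f$. The function $f-f^A$ vanishes outside $\bigcup_{j\in A}N_j$. Lemma A.2 gives, for every $i$,

$$|\phi_i(f)-\phi_i(f^A)|\lesssim|A|\,\eta^{1/6}. \tag{17}$$

**Part (i).** Let $i,j$ be interchangeable in $f$, and take $A=\{i,j\}$. Let $f_*$ be $f$ with $(y_i,y_j)$ frozen at $(x_i,x'_j)$. This function is $i$-free and $j$-free. The difference $r=f^A-f_*$ is bounded by $2$ and vanishes wherever $\xi_i\ne\xi_j$. Elsewhere $g_i=g_j$. Hence

$$\phi_i(f^A)-\phi_j(f^A)=\langle h_i-h_j,r\rangle=\langle(h_i-g_i)-(h_j-g_j),\,r\rangle=O(\eta^{1/6}).$$

Together with (17), this proves (i).

**Part (ii).** Let $f$ depend only on $A$, with $|A|\le k$. If $j\notin A$, both scores vanish, so assume $j\in A$. Regard a function of $S\subseteq A$ as a model by substituting $S=\{i\in A:\xi_i=1\}$. Then $f^A$ is the function $v(S)=f(x^S)$.

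If $j\notin S$, let $w(S)$ be the expected change of $v$ caused by $j$ when the members of $A\setminus S$ join $S$ in uniformly random order. If $j\in S$, let $w(S)=0$. Then $|w|\le2$, $w(\emptyset)=\mathrm{Sh}_j(f)$ and $w(A)=0$. For $i\in A$, set

$$w_i=w+\mathbf 1\{i=j\}\,v,\qquad r_i(S)=w_i(S)-w_i(S\cup\{i\}).$$

We have $|r_i|\le4$, and $r_i(S)=0$ for $i\in S$. Conditioning on the first feature to join $S$ shows that $\sum_{i\in A}r_i=0$.

Since $w_i-r_i$ is $i$-free, the axioms give

$$\phi_j(v)-\mathrm{Sh}_j(f)=\phi_j(v)+\sum_{i\in A}\phi_i(w)=\sum_{i\in A}\langle h_i,r_i\rangle.$$

Wherever $r_i\ne0$, we have $g_i=-bK\tan(b\alpha/2)$, an expression that is the same for all $i$. Thus $\sum_{i\in A}g_ir_i=0$. The last display therefore equals

$$\sum_{i\in A}\langle h_i-g_i,r_i\rangle=O(k\eta^{1/6}).$$

Together with (17), this proves (ii). ∎

### B.3 Proof of Theorem 3.3

The functional $\Psi$ vanishes on models that are $1$-free or $2$-free. Hence $\phi^\delta$ is admissible. Also $\Psi(\xi_1\xi_2)=1$, which gives the stated scores. It remains to bound $L(\phi^\delta)$.

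Let $0\le\delta\le1$, $u\in\mathcal U$ and $\beta=\|u\|_3$. Then $|u_1|,|u_2|\le\beta\le1$, and Hölder's inequality gives $\beta^3\ge d^{-1/2}$. By (1) and (2), for $\|f\|_\infty\le1$,

$$u^\top\phi^\delta(f)\le\int_0^1\frac{\mathbb E_p|X+Y|}{pq}\,dp,$$

where

$$X=\sum_iu_i(B_i-p),\qquad Y=3\delta(u_1-u_2)\,\frac{(B_1-p)(B_2-p)}{pq}\,\mathbf 1\{\tfrac13\le p\le\tfrac23\}.$$

Note that $|Y|\le12\delta\beta$. We claim that, for $p\in[1/3,2/3]$,

$$\mathbb E_p|X+Y|-\mathbb E_p|X|\lesssim\delta^2\beta^2+\delta\beta^4. \tag{18}$$

If $\beta>1/2$, this follows from the bound on $|Y|$. Otherwise write $X=V+Z$, where $V$ consists of the terms $i=1,2$. The variable $Z$ is independent of $(V,Y)$, and its variance is $\sigma^2=pq(1-u_1^2-u_2^2)\ge1/9$.

The Berry–Esseen theorem [16, §XVI.5] states that a sum of independent centered variables $Z_i$, with total variance $\sigma^2$, has distribution function within $6\sigma^{-3}\sum_i\mathbb E|Z_i|^3$ of that of $N(0,\sigma^2)$. For $Z$, this error is $O(\beta^3)$. The Lipschitz function $H(a)=\mathbb E_p|Z+a|$ therefore satisfies, almost everywhere,

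$$H'(a)=1-2\,\mathbb P_p(Z\le-a)=\frac{\sqrt{2/\pi}}\sigma\,a+O(|a|^3+\beta^3).$$

Since $|V|+|Y|\lesssim\beta$, integration gives

$$H(V+Y)-H(V)=\frac{\sqrt{2/\pi}}\sigma\Big(VY+\frac{Y^2}2\Big)+O(|Y|\beta^3).$$

Independence of $B_1$ and $B_2$ gives $\mathbb E_p[VY]=0$. Taking expectations proves (18).

By Lemma A.3 and (18), there is a universal $C_0\ge1$ such that

$$u^\top\phi^\delta(f)\le\sqrt{2\pi}-\frac{\beta^3}{16}+C_0\delta^2\beta^2+C_0\delta\beta^3.$$

Suppose $\delta\le1/(64C_0)$. Then the last term is at most $\beta^3/64$. By separating the cases $\beta\ge64C_0\delta^2$ and $\beta<64C_0\delta^2$, we also get

$$C_0\delta^2\beta^2\le\frac{\beta^3}{64}+C_1\delta^6,\qquad C_1=64^2C_0^3.$$

Therefore

$$u^\top\phi^\delta(f)\le\ell:=\sqrt{2\pi}-\frac1{32\sqrt d}+C_1\delta^6.$$

Since $\ell\ge2$, inequality (16) gives $L(\phi^\delta)\le\ell+1/d$. For $d\ge4096$, we conclude that

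$$L(\phi^\delta)\le\sqrt{2\pi}-\frac1{64\sqrt d}+C_1\delta^6. \tag{19}$$

Choose $c_0>0$ with $C_1c_0^6\le1/64$ and $2^{1/6}c_0\le1/(64C_0)$. For $\delta=c_0\eta^{1/6}$, the right side of (19) is at most $\sqrt{2\pi}+\varepsilon$. ∎

### B.4 Proof of Proposition 3.1

Let $\rho=(\varepsilon/(2\pi))^2$, and choose $x''_j\in[0,1]\setminus\{x_j,x'_j\}$ for each $j$. Draw independent uniform variables $U_j\in[0,1]$, and let $D=\{j:U_j\le\rho\}$. Move from $x'$ to $x$, one coordinate at a time, in three phases:

1. Move the coordinates in $D$ to $x''_j$, in increasing order of $U_j$.
2. Move the other coordinates to $x_j$, in increasing order of $U_j$.
3. Move the coordinates in $D$ to $x_j$, in decreasing order of $U_j$.

Let $\phi_j(f)$ be the expected total change of $f$ during the moves of $j$. This method is admissible.

Suppose $\|f\|_\infty\le1$. Given $D$, the second phase contributes the Shapley vector of a game bounded by $1$. Its norm is at most $\sqrt{2\pi}$ by Proposition 2.1. Conditioning on $U_j$ shows that each other phase contributes a vector with entries

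$$\pm\int_0^\rho\frac{\mathbb E_p[(B_j-p)v(S)]}{pq}\,dp,$$

with a common sign and some $|v|\le1$. Pair it with a unit vector and apply Cauchy–Schwarz, as in [8]. This bounds its norm by $\int_0^\rho(pq)^{-1/2}dp\le\pi\sqrt\rho=\varepsilon/2$. Hence $L(\phi)\le\sqrt{2\pi}+\varepsilon$.

Now take

$$f(y)=\xi_1(y)\,\mathbf 1\{y_j=x''_j\text{ for some }2\le j\le k\}.$$

This model vanishes at every $x^S$, so $\mathrm{Sh}(f)=0$. No move of feature 1 decreases it. If $1\notin D$ and $D$ meets $\{2,\dots,k\}$, then feature 1 contributes $1$. Since $k-1\ge1/\rho$ and $\rho\le1/39$,

$$\phi_1(f)\ge(1-\rho)\big(1-(1-\rho)^{k-1}\big)\ge(1-\rho)(1-e^{-1})>\tfrac12.\qquad∎$$

### B.5 Proof of Corollary 4.1

Any two features of $A$ are interchangeable in $\mathbf 1_R$, since both values in Definition 2.3 are zero. Their scores differ by at most $C\eta^{1/6}$. By `Sensitivity` and `Completeness`, the scores on $A$ have average $1/|A|$. ∎

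### B.6 Proof of Corollary 4.2

Let $\varphi$ be an $L$-stable value. In each dimension $d$, take $x'=\mathbf 0$ and $x=\mathbf 1$, and apply $\varphi$ to the game $S\mapsto f(x^{S\cap[d]})$. This defines an admissible method with Lipschitz constant at most $L$. Letting $d\to\infty$ in Proposition 2.1 gives $L\ge\sqrt{2\pi}$.

Suppose $L=\sqrt{2\pi}$, and fix a game $v$ carried by $k$ players. For all large $d$, it comes from the $k$-feature model $f(y)=v(\{j:y_j=1\})$. Theorem 3.2(ii) gives

$$|\varphi_j(v)-\mathrm{Sh}_j(v)|\le Ck\,d^{-1/12}\max_S|v(S)|.$$

Letting $d\to\infty$ shows that $\varphi$ is the Shapley value. That value is $\sqrt{2\pi}$-stable by Proposition 2.1.

Finally, formula (2) is unchanged when null players are added, so it defines a value for every $\delta$. These values are distinct. If $L>\sqrt{2\pi}$, then (19) shows that they are $L$-stable for all sufficiently small $\delta>0$. ∎
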